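# Scenario compression for stochastic programs: preconditioners that compete with the best clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** The KKT systems of convex two-stage stochastic programs can be preconditioned with a few reweighted scenarios. We determine how closely an efficient algorithm can approach the best such selection. Let $n$ be the number of first-stage degrees of freedom, and suppose that some $C$ scenarios give condition number $\kappa\ge2$. A deterministic polynomial-time algorithm then finds $O(C\kappa\log n/\log\kappa)$ scenarios with condition number $(1+\varepsilon)\kappa$, for any fixed $\varepsilon>0$. For every fixed $\kappa\ge 2$, the factor $\kappa\log n/\log\kappa$ is optimal up to an absolute constant unless P = NP. This holds even for linear programs whose scenarios share their constraint matrices. We also give a randomized method that never forms the Schur complement. It attains condition number $64\kappa$ with a further factor $O(\log^2\kappa)$ in size. Up to logarithms of the dimensions and of the ill-conditioning, it uses $\kappa^2C$ backsolves per scenario, together with factorizations of and solves with small compressed matrices.

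**Keywords** Preconditioning · Interior-point · Stochastic programming · Sparsification · Hardness of approximation

## 1 Preliminaries

Our object of study is the two-stage program

$$
\min\ \sum_{s=0}^S\Big(\tfrac12x_s^TQ_sx_s+d_s^Tx_s\Big)\quad\text{s.t.}\quad W_0x_0=b_0,\quad T_sx_0+W_sx_s=b_s\ \ (1\le s\le S),\quad x\ge0. \tag{1}
$$

The scenario probabilities are absorbed into the costs. Throughout, every $Q_s$ is positive semidefinite and every $W_s$ has full row rank. An interior-point iteration requires the solution of the KKT system

$$
K_sq_s+B_sq_0=r_s\ \ (1\le s\le S),\qquad K_0q_0+\sum_{s=1}^SB_s^Tq_s=r_0, \tag{2}
$$

where

$$
K_s=\begin{bmatrix}H_s&W_s^T\\W_s&0\end{bmatrix},\qquad B_s=\begin{bmatrix}0&0\\T_s&0\end{bmatrix},\qquad H_s=Q_s+X_s^{-1}V_s\succ0 .
$$

The diagonal matrices $X_s$ and $V_s$ hold the current variables and their bound multipliers.

Eliminating $q_1,\dots,q_S$ leaves a saddle-point system with constraint matrix $W_0$. Its Hessian is the sum of $H_0$ and the matrices $T_s^T(W_sH_s^{-1}W_s^T)^{-1}T_s$. Let $A_0$ and $A_s$ be the restrictions of these quadratic forms to $\ker W_0$, and let $n=\dim\ker W_0\ge1$. Then $A_0\succ0$ and $A_s\succeq0$. The *reduced Schur complement* is

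$$
Z=A_0+A_1+\dots+A_S. \tag{3}
$$

A product with $A_s$, $s\ge1$, costs one *backsolve* with the factors of $K_s$. One backsolve for every scenario is a *sweep*. Forming $Z$ column by column takes $n$ sweeps and usually gives a dense matrix.

We write $\|\cdot\|$ for the Euclidean and spectral norms. The function $F\mapsto\operatorname{tr}e^F$ on symmetric matrices is convex and monotone in the semidefinite order. The Golden–Thompson inequality $\operatorname{tr}e^{F+G}\le\operatorname{tr}(e^Fe^G)$ [5], combined with the chord bound for the scalar exponential, gives

$$
\operatorname{tr}e^{F+\gamma E}\le\operatorname{tr}e^F+(e^\gamma-1)\operatorname{tr}(e^FE)\qquad(0\preceq E\preceq I,\ \gamma\in\mathbb R). \tag{4}
$$

We also use Stahl's theorem [20], formerly the Bessis–Moussa–Villani conjecture. For symmetric $F$ and $R$ there is a nonnegative measure $\mu$ on $[\lambda_{\min}(R),\lambda_{\max}(R)]$ with

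$$
\operatorname{tr}e^{F-tR}=\int e^{-tx}\,d\mu(x)\qquad(t\ge0). \tag{5}
$$

The theorem is usually stated for $R\succeq0$. Shifting $R$ by a multiple of $I$ gives the form above.

## 2 Compression setting

We first place our results in the literature, and then define the preconditioners and the benchmark.

### 2.1 Related work and contributions

Cao, Laird and Zavala [6] proposed clustering the scenarios inside the interior-point solver and factorizing a small sparse KKT matrix with one weighted representative per cluster. Earlier Schur preconditioners sampled scenarios [19] or kept the influential ones [8]. In one experiment of [6], four scenarios precondition a problem whose Schur complement has order 64,199, at about 22 GMRES iterations per system. The clusters are chosen by reducing a distortion measure. The authors point out that their bounds do not guarantee that this improves the preconditioner. The underlying question is how to find a good small selection whenever one exists.

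Spectral sparsification gives a worst-case answer. Every sum (3) is approximated within a factor $1+\varepsilon$ by $O(n/\varepsilon^2)$ reweighted terms [4, 9]. Related rounding results in experimental design also require at least $n$ terms [1]. These bounds say nothing when $S<n$, as in the experiment above.

Matrix concentration [21] and its greedy versions [12, 22] need $O(\varepsilon^{-2}\log n\sum_s\lambda_{\max}(Z^{-1}A_s))$ terms. This can be far from optimal. Take $A_s=e_se_s^T$ for $1\le s\le n$, $A_{n+1}=n^{-2}I$, and $A_0$ negligible. The last scenario alone is an almost perfect preconditioner, but sampling by norms or traces needs at least $n$ draws.

The closest instance-wise result is that of Jambulapati et al. [13]. They recover a near-best combination from a dictionary of positive semidefinite matrices, without limiting the number of terms. In our setting that number is the whole difficulty, since using every term gives $Z$ itself.

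Suppose that some $C$ weighted scenarios give condition number $\kappa\ge2$. We prove three results.

1. Condition number $(1+\varepsilon)\kappa$ is attained in polynomial time with $O(\varepsilon^{-2}C\kappa\log n/\log\kappa)$ scenarios (Theorem 1).
2. For each fixed $\kappa$, improving the factor $\kappa\log n/\log\kappa$ beyond an absolute constant is NP-hard. This remains true if the condition number may grow to a small power of $n$ (Theorem 2).
3. Condition number $64\kappa$ is attained with $O(C\kappa\log\kappa\log n)$ scenarios, using only the kinds of sparse factorization and solve that appear in [6] (Theorem 3).

To our knowledge, these are the first guarantees for this problem relative to the smallest possible number of scenarios. The dependence on $\kappa$ is caused by noncommutativity. For commuting matrices a factor $O(\log n)$ suffices, as for covering and packing integer programs [14].

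Several of our tools are standard. Greedy selection with exponential potentials appears in [9, 12, 22]. The reduction follows the pattern of Lund and Yannakakis [17]. Building each preconditioner from one for a more strongly regularized matrix is an idea used in [13, 16]. The main new ingredients are the trace inequality of Lemma 1 and the matrix family of Lemma 2.

### 2.2 Weighted preconditioner

For weights $\omega=(\omega_0,\dots,\omega_S)\ge0$, define

$$
P(\omega)=\sum_{s=0}^S\omega_sA_s,\qquad |\omega|=\#\{s\ge1:\omega_s>0\}.
$$

The *compressed matrix* is obtained from (2) by deleting the scenarios of weight zero, replacing each remaining $K_s$ by $K_s/\omega_s$, and replacing $H_0$ by $\omega_0H_0$. It has $|\omega|$ scenario blocks, and its reduced Schur complement is $P(\omega)$. If $P(\omega)\succ0$, the compressed matrix is nonsingular, and one *compressed solve* applies $P(\omega)^{-1}$. No basis of $\ker W_0$ is needed.

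We measure quality by

$$
\chi(\omega)=\frac{\lambda_{\max}(Z^{-1}P(\omega))}{\lambda_{\min}(Z^{-1}P(\omega))},
$$

with $\chi=\infty$ if $P(\omega)$ is singular. Projected conjugate gradients [11] reduce the error of the reduced system by a constant factor in $O(\sqrt{\chi})$ iterations. Each iteration costs one sweep and one compressed solve. Our benchmark is

$$
C^*(\kappa)=\min\{|\omega|:\chi(\omega)\le\kappa\}. \tag{6}
$$

In [6], $\omega_0=1$ and the other nonzero weights are cluster sizes. The minimum (6) therefore ranges over all clusterings and all choices of representatives, among other weightings. Allowing a general $\omega_0$ is only a convenience. The ratio $\chi$ is invariant under scaling of $\omega$, and a zero $\omega_0$ can be made positive with arbitrarily small effect. The weights that we compute need not be cluster sizes.

## 3 Preconditioner properties

We now prove matching upper and lower bounds for approximating (6).

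### 3.1 Greedy selection

We add scenarios one at a time and penalize small eigenvalues of the running sum $M$ by $\operatorname{tr}e^{-\beta M}$. A larger $\beta$ means fewer steps, but the decrease guaranteed by (4) saturates at $\beta\approx1$. The following lemma shows that the true decrease, summed over the terms of a good preconditioner, stays linear in $\beta$ up to order $\ln\kappa$.

**Lemma 1** *Let $0<\varepsilon\le1$, $\kappa\ge1$ and $\beta=\varepsilon\max\{1,(\ln\kappa)/20\}$. Let $E_1,\dots,E_r\succeq0$ have a sum $E$ with $I/\kappa\preceq E\preceq I$. Then, for every symmetric $F$,*

$$
\sum_{i=1}^r\big(\operatorname{tr}e^F-\operatorname{tr}e^{F-\beta E_i}\big)\ \ge\ \frac{(1-\varepsilon)\beta}{\kappa}\operatorname{tr}e^F. \tag{7}
$$

*Proof* Shift $F$ by a multiple of $I$ so that $\rho=e^F$ has trace one. By (4) and $1-e^{-\beta}\ge\beta/(1+\beta)$, the left side of (7) is at least $\frac{\beta}{1+\beta}\operatorname{tr}(\rho E)$. This proves the claim if $\beta=\varepsilon$ or if $\operatorname{tr}(\rho E)\ge(1+\beta)/\kappa$. We may therefore assume that

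$$
\ln\kappa>20,\qquad\beta=\frac{\varepsilon\ln\kappa}{20},\qquad\operatorname{tr}(\rho E)<\frac{1+\beta}{\kappa}. \tag{8}
$$

We replace each $E_i$ by a lower bound of small norm, which may be indefinite. Put $Y=(\kappa E)^{-1}\preceq I$ and

$$
G_i=E_iY,\qquad D_i=YE_iY,\qquad R_i=G_i+G_i^T-D_i .
$$

Then $E_i-R_i=(I-Y)E_i(I-Y)\succeq0$, and

$$
\sum_iG_i=\frac I\kappa,\qquad\sum_iD_i=\frac Y\kappa\preceq\frac I\kappa,\qquad\sum_iR_i\succeq\frac I\kappa. \tag{9}
$$

In particular $\|E_i^{1/2}Y\|^2=\|D_i\|\le1/\kappa$. Together with $E_i\preceq I$, this gives

$$
G_iG_i^T\preceq E_i/\kappa,\qquad G_i^TG_i\preceq D_i,\qquad D_i^2\preceq D_i/\kappa. \tag{10}
$$

It follows that $\|R_i\|\le3\kappa^{-1/2}$, so $\beta\|R_i\|\le1$ by (8).

Work in an eigenbasis of $\rho$, with eigenvalues $\rho_j$. Let $\Lambda(a,b)=\int_0^1a^ub^{1-u}du$ be the logarithmic mean, which equals $(b-a)/\ln(b/a)$ for $a\ne b$. For any square matrix $G$ define

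$$
q(G)=\sum_{j,l}\Lambda(\rho_j,\rho_l)\,G_{jl}^2 .
$$

At $t=0$, the function $\operatorname{tr}e^{F-tR_i}$ has value $1$, first derivative $-\operatorname{tr}(\rho R_i)$ and second derivative $q(R_i)$. The measure in (5) therefore has mass $1$, mean $\operatorname{tr}(\rho R_i)$ and second moment $q(R_i)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$
\operatorname{tr}e^{F-\beta E_i}\le\operatorname{tr}e^{F-\beta R_i}\le1-\beta\operatorname{tr}(\rho R_i)+\beta^2q(R_i). \tag{11}
$$

It remains to bound the last term. For $a,b>0$ we have

$$
\Lambda(a,b)\le\sqrt\kappa\,a+\frac{2b}{\ln\kappa}.
$$

Indeed, the first term suffices if $b\le\sqrt\kappa\,a$, and the second suffices otherwise. Hence

$$
q(G_i)\le\sqrt\kappa\operatorname{tr}(\rho G_iG_i^T)+\frac2{\ln\kappa}\operatorname{tr}(\rho G_i^TG_i).
$$

The bound $\Lambda(a,b)\le(a+b)/2$ gives $q(D_i)\le\operatorname{tr}(\rho D_i^2)$. Since $q$ is a nonnegative quadratic form with $q(G^T)=q(G)$, we also have $q(R_i)\le6q(G_i)+3q(D_i)$. Summing and using (8)–(10),

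$$
\sum_iq(R_i)\le\frac1\kappa\Big(\frac{6(1+\beta)}{\sqrt\kappa}+\frac{12}{\ln\kappa}+\frac3\kappa\Big)\le\frac{13}{\kappa\ln\kappa}.
$$

By (9) and (11), the left side of (7) is at least $(\beta/\kappa)(1-13\varepsilon/20)$. □

**Theorem 1** *There is a deterministic polynomial-time algorithm with the following property. Given a system (2) with rational entries, rational numbers $\kappa\ge1$ and $0<\varepsilon\le1$, and an integer $C\ge\max\{1,C^*(\kappa)\}$, it returns weights with*

$$
\chi(\omega)\le(1+\varepsilon)\kappa,\qquad|\omega|=O\!\left(\frac{C\kappa\ln(2n)}{\varepsilon^2\ln(2\kappa)}\right).
$$

*Proof* We assume $\varepsilon\le1/10$ and prove $\chi\le(1+10\varepsilon)\kappa$, which suffices after rescaling $\varepsilon$. For the analysis, replace each $A_s$ by $Z^{-1/2}A_sZ^{-1/2}$, so that $Z=I$.

Put $r=C+1$, $\tau=\varepsilon/(\kappa r)$ and $\hat\kappa=\kappa/(1-\varepsilon)^2$. A *candidate* is either the zero matrix or a multiple of some $A_s$ whose trace has the form $n(1-\varepsilon)^j$, $j\in\mathbb Z$, and lies in $[(1-\varepsilon)\tau,n]$.

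By assumption, at most $r$ nonnegative multiples of the $A_s$ have a sum between $I/\kappa$ and $I$. Delete those of trace less than $\tau$, which lowers the sum by at most $(\varepsilon/\kappa)I$. Round the others down to candidates and pad with zeros. This gives candidates $E_1,\dots,E_r$ with

$$
I/\hat\kappa\preceq E_1+\dots+E_r\preceq I. \tag{12}
$$

Let $\beta$ be the number in Lemma 1 for $\hat\kappa$. Define

$$
a=\frac{(1-\varepsilon)\beta}{\hat\kappa r},\qquad b=\frac{\varepsilon(1+\varepsilon)}r,\qquad\Psi_t(M)=e^{at}\operatorname{tr}e^{-\beta M}+e^{-bt}\operatorname{tr}e^{\varepsilon M}.
$$

Choose an integer $t_*$ that is at least $\hat\kappa r\ln(6n)/(\varepsilon\beta)$ and at most twice this number. If $t_*\ge S$, return $\omega=(1,\dots,1)$. Otherwise start from $M_0=0$. For $t<t_*$, obtain $M_{t+1}$ by adding to $M_t$ a candidate that minimizes $\Psi_{t+1}(M_{t+1})$ to within a factor $1+1/t_*$.

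Lemma 1, inequality (4) and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ give

$$
\frac1r\sum_i\operatorname{tr}e^{-\beta(M+E_i)}\le(1-a)\operatorname{tr}e^{-\beta M},\qquad\frac1r\sum_i\operatorname{tr}e^{\varepsilon(M+E_i)}\le(1+b)\operatorname{tr}e^{\varepsilon M}.
$$

Thus some $i$ satisfies $\Psi_{t+1}(M_t+E_i)\le\Psi_t(M_t)$. It follows that $\Psi_{t_*}(M_{t_*})\le2en\le6n$. Using $\beta\le\varepsilon\hat\kappa$, we obtain

$$
\lambda_{\min}(M_{t_*})\ge\frac{at_*-\ln(6n)}\beta\ge\frac{(1-2\varepsilon)t_*}{\hat\kappa r},\qquad\lambda_{\max}(M_{t_*})\le\frac{bt_*+\ln(6n)}\varepsilon\le\frac{(1+2\varepsilon)t_*}r .
$$

The ratio of these bounds is $\hat\kappa(1+2\varepsilon)/(1-2\varepsilon)\le(1+10\varepsilon)\kappa$, and at most $t_*$ scenarios were used.

Since $t_*<S$, there are polynomially many steps and candidates. In the original coordinates the candidates are rational, because their traces are computed from $Z^{-1}A_s$. The potential depends only on the eigenvalues of the rational matrix $Z^{-1}M$. These are polynomially bounded and can be approximated to the required accuracy in polynomial time. □

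The value of $C$ need not be known, since we can try $C=1,2,\dots$ and test each result.

Suppose that the normalized matrices $A_s$ commute. Then (7) holds along the greedy sequence even with $\beta=\varepsilon\kappa$, because $\sum_i(1-e^{-u_i})\ge1-e^{-\sum_iu_i}$ for $u_i\ge0$. The same proof then needs only $O(\varepsilon^{-2}C\ln(2n))$ scenarios. We show next that the additional factor $\kappa/\ln\kappa$ cannot be avoided in general.

### 3.2 Optimality of the selection

Hardness proofs for set cover use pairs of complementary sets, arranged so that few sets cannot cover unless they include a pair [17]. On $n$ points, "few" cannot exceed order $\log n$. We construct a matrix analogue in which it has order $\kappa\log n/\log\kappa$. The vectors that remain uncovered are truncated tensor products, similar to the weak coherent states used in quantum fingerprinting [2].

**Lemma 2** *Let $\Sigma$ be a finite set with $|\Sigma|\ge2$, let $k,p\ge1$ be integers, and put $g=k^2p/8$. In time $|\Sigma|^{O(1)}(2k)^{O(p)}$ one can construct matrices $\Phi_b^+,\Phi_b^-\succeq0$, $b\in\Sigma$, with the following properties.*

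*(a) $1\le\|\Phi_b^\pm\|\le2$ and $(2/k^2)I\preceq\Phi_b^++\Phi_b^-\preceq2I$.*

*(b) Let $\Sigma_+,\Sigma_-\subseteq\Sigma$ be disjoint, with $|\Sigma_+|+|\Sigma_-|\le g$. Then some unit vector $y$ satisfies $y^T\Phi_b^+y\le e^{-p}$ for all $b\in\Sigma_+$ and $y^T\Phi_b^-y\le e^{-p}$ for all $b\in\Sigma_-$.*

*Each matrix is given as a sum of terms $zz^T$ with $z$ rational and $\|z\|^2\le2$.*

*Proof* Put $N=k^4p$. Consider vectors $y$ indexed by the sets $\alpha\subseteq\{1,\dots,N\}$ with $|\alpha|\le p$, and set $y_\alpha=0$ for larger sets. The dimension is at most $(eN/p)^p=(ek^4)^p$. For $1\le i\le N$ define the quadratic forms

$$
\phi_i^\pm(y)=\sum_{\alpha\not\ni i,\ |\alpha|\le p}\big(y_{\alpha\cup\{i\}}\mp y_\alpha/k\big)^2 .
$$

The form $\phi_i^++\phi_i^-$ is diagonal. Its coefficient at $\alpha$ is $2$ if $i\in\alpha$ and $2/k^2$ otherwise. Also, $\phi_i^\pm$ equals $1$ at the coordinate vector of $\{i\}$. These forms therefore satisfy (a).

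To assign them to labels we use two standard families, both constructible within the stated time:

- a family $\mathcal H$ of maps $h:\Sigma\to\{1,\dots,N\}$ such that any two labels collide under at most a fraction $1/N$ of the maps [7];
- a family $\mathcal U$ of maps $\sigma:\Sigma\to\{\pm1\}$ that realizes every sign pattern on every set of at most $2p$ labels [18].

Let $\Phi_b^\pm$ be the direct sum of the forms $\phi_{h(b)}^{\pm\sigma(b)}$ over all $(h,\sigma)\in\mathcal H\times\mathcal U$. Property (a) is inherited from the blocks.

For (b), the average number of colliding pairs in $\Sigma_+\cup\Sigma_-$ is at most $g^2/(2N)\le p$. Choose $h$ with at most $p$ such pairs, so that at most $2p$ labels are involved in collisions. Choose $\sigma$ equal to $+1$ on the involved labels of $\Sigma_+$ and to $-1$ on those of $\Sigma_-$. In the block $(h,\sigma)$, all involved labels then use the sign $+$. Hence each index $i\in\mathcal I=h(\Sigma_+\cup\Sigma_-)$ is used with only one sign, say $\theta_i$.

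Let $y$ be supported on this block, with

$$
y_\alpha=\prod_{i\in\alpha}\frac{\theta_i}k\quad\text{for }\alpha\subseteq\mathcal I,\ |\alpha|\le p,
$$

and $y_\alpha=0$ otherwise. Then $\|y\|\ge y_\emptyset=1$. For $i\in\mathcal I$, every term of $\phi_i^{\theta_i}(y)$ vanishes except those with $\alpha\subseteq\mathcal I$ and $|\alpha|=p$. Consequently

$$
\phi_i^{\theta_i}(y)\le\binom{|\mathcal I|}pk^{-2p}\le\Big(\frac{eg}{pk^2}\Big)^p=\Big(\frac e8\Big)^p\le e^{-p}.
$$

Normalizing $y$ proves (b). □

We reduce from *label cover*. An instance consists of a bipartite graph with edge set $\mathcal E$, a label set $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of the left vertex $u$ to the label of the right vertex $v$. Dinur and Steurer [10] prove the following for every constant $a>0$. It is NP-hard to distinguish instances of size $m$ in which all edges can be satisfied from those in which at most a fraction $(\log m)^{-a}$ can be satisfied.

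**Theorem 2** *There is an absolute constant $c>0$ such that, for every fixed $\kappa\ge2$, the following problem is NP-hard. Given a rational system (2) and an integer $C$, distinguish between*

$$
C^*(\kappa)\le C\qquad\text{and}\qquad C^*\big(n^{c/\ln\kappa}\big)>c\,C\,\frac{\kappa\ln n}{\ln\kappa}.
$$

*This holds even if all $Q_s$ vanish, there are no first-stage equations, and $W_s=I$ and $T_s=T$ for all $s\ge1$.*

*Proof* Take a label cover instance as above with $a=3$ and no isolated vertices. We may assume that its size $m$ is large in terms of $\kappa$. Apply Lemma 2 with

$$
k=\lfloor\sqrt{\kappa/2}\rfloor,\qquad p=\lceil\ln m/\ln\kappa\rceil,\qquad g=k^2p/8 .
$$

Note that $\kappa/8\le k^2\le\kappa/2$.

*Construction.* Make $\deg(w)$ copies of each vertex $w$. Let $C=2|\mathcal E|$ be the total number of copies. A *test* consists of an edge $e=(u,v)$, a copy of $u$, a copy of $v$, and a repetition index in $\{1,\dots,m\lceil gC\rceil\}$. Each test receives its own block of coordinates, of the order of the matrices in Lemma 2. The total dimension satisfies $m\le n\le m^{c_0}$ for an absolute constant $c_0$.

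For each vertex copy and each label $b$, introduce a *label scenario* $s$ with a block-diagonal matrix $G_s$. Its block in a test on edge $e$ is $\Phi^+_{\pi_e(b)}$ if the copy is the left end of the test, $\Phi^-_b$ if it is the right end, and zero otherwise. Put $\eta=1/(8C|\Sigma|)$ and $\hat A_s=\eta G_s$. Add $n$ *padding scenarios* with matrices $\hat A_s=e_ie_i^T$, $1\le i\le n$. Finally, let $\hat A_0=\eta e_1e_1^T$ and $\delta=\eta4^{-p}/(S+1)$.

For $s\ge1$ we can write $\hat A_s=\sum_{j=1}^{m'}h_{sj}z_jz_j^T$ with $h_{sj}\ge0$, using one common list of vectors with $\|z_j\|^2\le2$. Let $T$ have rows $z_j^T$, and set

$$
W_s=I,\qquad H_s=\operatorname{diag}(h_s)+\frac{\delta}{2m'}I,\qquad H_0=\hat A_0+\delta I .
$$

All $H_s$ are positive diagonal matrices, so they have the required form $X_s^{-1}V_s$. We have $A_s=T^TH_sT$ for $s\ge1$. For every $s\ge0$,

$$
\hat A_s\preceq A_s\preceq\hat A_s+\delta I,\qquad\|A_s\|\ge\eta. \tag{13}
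$$

The padding matrices sum to $I$ and the label matrices sum to at most $I/4$. Hence $I\preceq Z\preceq\frac32I$. Thus $\chi(\omega)$ is within a factor $3/2$ of the ordinary condition number of $P(\omega)$.

*Satisfiable instances.* Fix a labeling that satisfies every edge. For each vertex copy, give weight one to the scenario of its label. Give weight zero to everything else. Every test then receives a pair $\Phi_b^++\Phi_b^-$. By Lemma 2(a) and (13),

$$
(2\eta/k^2)I\preceq P(\omega)\preceq(9\eta/4)I .
$$

Therefore $|\omega|=C$ and $\chi(\omega)<2k^2\le\kappa$.

*Unsatisfiable instances.* Let $\omega\ne0$ satisfy $|\omega|\le gC/4$. For each vertex $w$, choose a copy with the fewest selected labels, and let $L_w$ be its set of selected labels. Then

$$
\sum_{(u,v)\in\mathcal E}(|L_u|+|L_v|)=\sum_w\deg(w)|L_w|\le g|\mathcal E|/2 .
$$

So at least half of the edges have $|L_u|+|L_v|\le g$.

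Suppose that all these edges had $\pi_e(L_u)\cap L_v\ne\emptyset$. Choosing labels uniformly from the nonempty lists would satisfy each of them with probability at least $4/g^2$. Some labeling would then satisfy a fraction $2/g^2>(\log m)^{-3}$ of all edges, which is a contradiction. Hence some edge $e=(u,v)$ has $|L_u|+|L_v|\le g$ and $\pi_e(L_u)\cap L_v=\emptyset$.

The selected padding matrices and $\hat A_0$ meet at most $gC/4+1$ repetitions. Choose a repetition that they do not meet, and consider its test for $e$ and the chosen copies. Let $y$ be the vector of Lemma 2(b) for $\Sigma_+=\pi_e(L_u)$ and $\Sigma_-=L_v$, placed in that block.

Among the indices with positive weight, at most $g$ have $y^T\hat A_sy\ne0$, and these have $y^T\hat A_sy\le\eta e^{-p}$. By (13), every weight is at most $\|P(\omega)\|/\eta$. It follows that

$$
y^TP(\omega)y\le\|P(\omega)\|\big(ge^{-p}+(S+1)\delta/\eta\big)\le(g+1)e^{-p}\|P(\omega)\| .
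$$

Hence $\chi(\omega)\ge\frac23e^p/(g+1)>e^{p/2}$ for large $m$.

We have shown that $C^*(e^{p/2})>gC/4\ge C\kappa p/256$. The theorem follows because $p\ge\ln n/(c_0\ln\kappa)$. □

Theorems 1 and 2 identify the approximation threshold as $\Theta(\kappa\ln n/\ln\kappa)$, with constants independent of $\kappa$. In the hard instances the scenario blocks differ only in their barrier diagonals, which is the "special data case" of [6]. The lower bound applies to every polynomial-time rule for choosing features, clusters, representatives and weights.

## 4 Matrix-free implementation

The algorithm of Theorem 1 works with dense matrices of order $n$. We now avoid them, at the price of a factor $O(\ln^2(2\kappa))$ in size. In this section arithmetic is exact, and a factorization $Q_s=F_sF_s^T$ is assumed available for each $s$. For linear programs this assumption is vacuous.

Let $\Theta\ge2$ satisfy $Z\preceq\Theta A_0$. Only $\log\Theta$ enters the cost, and such a bound can be obtained by the power method. Put $J=\lceil\log_2\Theta\rceil$ and

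$$
Z_j=2^{J-j}A_0+\sum_{s\ge1}A_s\qquad(0\le j\le J).
$$

Then $Z_J=Z$ and $Z_j\preceq Z_{j-1}\preceq2Z_j$. Define

$$
\ell=\ln(2n),\quad\Gamma=16\kappa(C+1),\quad a=\frac1{4\kappa\Gamma},\quad b=\frac4\Gamma,\quad t_*=\lceil8\Gamma\ell\rceil,\quad r=\lceil\log_4(48\kappa)\rceil .
$$

The matrices $P_j$, $M_t$ and $N_j$ below are stored only through their weights.

**Scenario selection scheme**

1. **Initialization.** Set $P_0=N_0=2^JA_0$, and $N_i=0$ for $i<0$.
2. **Stages.** For $j=1,\dots,J$:
   - 2.1 Factorize the compressed matrix of $P=P_{j-1}$. Write $\tilde A=P^{-1/2}AP^{-1/2}$ for any matrix $A$.
   - 2.2 For each nonzero $A_s$, $0\le s\le S$, compute $\nu_s\in[\|\tilde A_s\|,2\|\tilde A_s\|]$.
   - 2.3 Set $M_0=0$. For $t=0,\dots,t_*-1$:
     - Define
       $$U=\exp\big((t+1)a\tilde Z_j-\tilde M_t\big),\qquad V=\exp\big(\tilde M_t-(t+1)b\tilde Z_j\big),$$
       $$u_s=\operatorname{tr}(U\tilde A_s)/\nu_s,\qquad v_s=\operatorname{tr}(V\tilde A_s)/\nu_s .$$
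     - Compute estimates $\hat u_s\in[u_s/2,u_s]$ and $\hat v_s\in[v_s,2v_s]$.
     - Choose $s$ maximizing $\hat u_s/2-2\hat v_s$. If the maximum is positive, set $M_{t+1}=M_t+A_s/\nu_s$. Otherwise set $M_{t+1}=M_t$.
   - 2.4 Set $N_j=(\Gamma/t_*)M_{t_*}$ and $P_j=\sum_{i=j-r+1}^j8^{i-j}N_i$.
3. **Output.** Return the weights of $P_J$.

The score $u_s$ rewards a scenario for contributing in directions where the current selection is too small. The score $v_s$ charges it for directions where the selection is too large. Norms are taken relative to $P$, because norms relative to $Z_j$ would require separate solves with the full system for each scenario. This causes an error proportional to $P$, which Step 2.4 offsets by retaining a few earlier selections.

**Lemma 3** *Suppose that $C^*(\kappa)\le C$ and $P\succeq Z_j/(8\kappa)$, and that the estimates of stage $j$ are valid. Then*

$$
taZ_j-\ell P\preceq M_t\preceq tbZ_j+\ell P\qquad(0\le t\le t_*), \tag{14}
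$$

*and consequently*

$$
\frac{Z_j}{4\kappa}-\frac P8\preceq N_j\preceq4Z_j+\frac P8. \tag{15}
$$

*Proof* Scale optimal weights so that their matrix lies between $Z/\kappa$ and $Z$, and add $(2^{J-j}-1)A_0$. This gives $E=\sum_sw_sA_s/\nu_s$ with $w\ge0$, at most $C+1$ nonzero terms, and $Z_j/\kappa\preceq E\preceq Z_j$.

Each term is at most $Z_j\preceq8\kappa P$, while $\|\tilde A_s\|/\nu_s\ge1/2$. Thus $w_s\le16\kappa$ and $\sum_sw_s\le\Gamma$. Compare the scheme's choice with picking $s$ with probability $w_s/\Gamma$, and nothing with the remaining probability. Let $u,v$ be the true scores of the scheme's choice, both zero if nothing is added. Then

$$
\frac u2-2v\ge\sum_s\frac{w_s}\Gamma\Big(\frac{u_s}4-4v_s\Big)\ge a\operatorname{tr}(U\tilde Z_j)-b\operatorname{tr}(V\tilde Z_j). \tag{16}
$$

Let $\Psi_t=\operatorname{tr}\exp(ta\tilde Z_j-\tilde M_t)+\operatorname{tr}\exp(\tilde M_t-tb\tilde Z_j)$. Inequality (4) and convexity of the trace exponential give, respectively,

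$$
\Psi_{t+1}\le\operatorname{tr}U+\operatorname{tr}V-\frac u2+2v,
$$

$$
\Psi_t\ge\operatorname{tr}U+\operatorname{tr}V-a\operatorname{tr}(U\tilde Z_j)+b\operatorname{tr}(V\tilde Z_j).
$$

By (16), $\Psi_{t+1}\le\Psi_t$, so $\Psi_t\le2n$ for all $t$. Both exponents in $\Psi_t$ are therefore at most $\ell I$, which is (14). Multiplying the case $t=t_*$ by $\Gamma/t_*$ gives (15). □

**Theorem 3** *Let $\kappa\ge1$, $\max\{1,C^*(\kappa)\}\le C\le S$ and $0<\delta<1$. Put $L=\ln(2nS\kappa J/\delta)$. The scheme has a randomized implementation that, with probability at least $1-\delta$, returns weights with*

$$
\chi(\omega)\le64\kappa,\qquad|\omega|=O\big(C\kappa\ln(2\kappa)\ln(2n)\big).
$$

*It factorizes $J$ compressed matrices obeying the same size bound. It performs $O(C\kappa^2L^3J)$ sweeps and $O((C\kappa^2L^3+SL)J)$ compressed solves. It forms neither $Z$ nor any of the matrices $A_s$.*

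*Proof* Assume first that all estimates are valid. We show by induction that

$$
Z_j/(8\kappa)\preceq P_j\preceq8Z_j,\qquad N_j\preceq6Z_j. \tag{17}
$$

For $j=0$ this follows from $Z_0/2\preceq P_0\preceq Z_0$.

For $j\ge1$, the induction hypothesis gives $Z_j/(8\kappa)\preceq P_{j-1}\preceq16Z_j$. Lemma 3 therefore applies and yields $N_j\preceq6Z_j$. By Step 2.4,

$$
P_j=N_j+\tfrac18P_{j-1}-8^{-r}N_{j-r}.
$$

The sum of the first two terms lies between $Z_j/(4\kappa)$ and $8Z_j$. The subtracted matrix is positive semidefinite and at most $6\cdot8^{-r}2^rZ_j\preceq Z_j/(8\kappa)$. This proves (17), and hence $\chi\le64\kappa$. Each $P_j$ uses at most $rt_*$ scenarios, which gives the size bound.

It remains to compute the estimates.

*Gaussian vectors.* Using $F_s$ and the barrier diagonal, draw a centered Gaussian vector $f$ with covariance $H_s$. For $s\ge1$, solve $K_s(z,y)=(f,0)$. Then $y=(W_sH_s^{-1}W_s^T)^{-1}W_sH_s^{-1}f$, so the restriction of $T_s^Ty$ to $\ker W_0$ has covariance $A_s$. For $s=0$, use $f$ itself. Add independent vectors of this kind, multiplied by the square roots of the weights of $P$, and apply $P^{-1}$. The result has the law of $P^{-1/2}\xi$, where $\xi$ is standard Gaussian.

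*Polynomials.* For every polynomial $\psi$ and symmetric $A$,

$$
P^{-1/2}\psi(\tilde A)\xi=\psi(P^{-1}A)P^{-1/2}\xi. \tag{18}
$$

Thus no square root of $P$ is needed. If $A$ is a linear combination of the $A_s$, one multiplication by $P^{-1}A$ costs one sweep and one compressed solve.

*Norms.* From a Gaussian start, $O(\ln(2n/\delta'))$ power iterations estimate the norm of a positive semidefinite matrix within a factor two, except with probability $\delta'$ [15]. For $\tilde A_s$, each iteration needs one compressed solve and one backsolve with $K_s$ alone. The same starting vector can be used for all $s$.

*Scores.* As long as earlier estimates are valid, (14) and $\|\tilde Z_j\|\le8\kappa$ bound the norms of the exponents of $U$ and $V$ by $300\kappa\ell$. On $[-300\kappa\ell,300\kappa\ell]$, a Taylor polynomial $\psi$ of degree $O(\kappa\ell)$ approximates $e^{x/2}$ with relative error at most $1\%$. For either exponent $F$, the vector $y=\psi(F)\xi$ satisfies

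$$
\mathbb E\,y^T\tilde A_sy=\operatorname{tr}\big(\psi(F)^2\tilde A_s\big)\in[0.97,1.03]\cdot\operatorname{tr}(e^F\tilde A_s).
$$

The average of $O(\ln(2/\delta'))$ independent samples is within $10\%$ of this mean, except with probability $\delta'$ [3]. Multiplying by $0.8/\nu_s$ gives a valid $\hat u_s$, and multiplying by $1.5/\nu_s$ gives a valid $\hat v_s$. By (18), each sample costs $O(\kappa\ell)$ sweeps and compressed solves, and it serves all scenarios at once.

Use fresh samples at every step. There are $O(Jt_*S)$ estimates in total, so a union bound allows $\ln(1/\delta')=O(L)$. In each stage, the scores cost $O(t_*\kappa\ell L)=O(C\kappa^2L^3)$ sweeps and compressed solves. The norms cost $O(L)$ sweeps and $O(SL)$ compressed solves. Summing over the $J$ stages gives the stated counts. □

For bounded $C$ and $\kappa$, every compressed matrix thus contains $O(\log n)$ scenarios. The number of backsolves per scenario is polylogarithmic in $n$, $S$ and $\Theta$, compared with $n$ for forming the Schur complement. If $C$ is unknown, it can be doubled whenever the resulting preconditioner fails, much as the clusters are refined in [6].

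## 5 Conclusions and future work

Whenever a few scenarios can precondition the KKT system of a convex two-stage program with condition number $\kappa$, an almost equally good selection can be found in polynomial time. For fixed $\kappa\ge2$, the necessary increase in size is $\Theta(\kappa\log n/\log\kappa)$ unless P = NP. A selection close to this limit can be computed without forming the Schur complement.

These results concern condition numbers. A clustering that leaves a few outlying eigenvalues may perform well under GMRES despite a large condition number, and our benchmark gives it no credit for that. We have not optimized the constants and report no numerical experiments. Natural next questions are to compete with selections that have outliers, to remove the factor $\log^2\kappa$ separating Theorems 1 and 3, and to treat the indefinite blocks of nonconvex programs.
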